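# Sharp convergence regions and conditions for global convergence of the inexact Rayleigh quotient iteration and simplified Jacobi-Davidson method for Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Jia and Wang proved local quadratic convergence of the Hermitian inexact Rayleigh quotient iteration (RQI) under a uniform positiveness condition, which involves the unknown eigenvector. We remove this condition and obtain sharp local results as well as global ones, for arbitrary inner solvers. Let $\xi<1$ be the inner tolerance and $g$ the gap of an eigenvalue nearest to the initial Rayleigh quotient. If the initial residual norm is below $\frac g2\sqrt{1-\xi^2}$, the iteration converges quadratically to that eigenvalue, and this radius is optimal. If the inner solves pass one more computable test, the radius becomes $g/2$, and from any starting vector the iteration either converges quadratically or approaches the exceptional alternation known for the exact RQI. If instead a safeguard in a two-dimensional subspace is added, $\xi<2/\sqrt5$ suffices for convergence to some eigenpair from every starting vector. We determine the exact worst-case residual reduction per step, which is independent of the matrix and reaches one at $\xi=2/\sqrt5$. Corresponding results, with linear convergence, are proved for the simplified Jacobi-Davidson (JD) method with any relative inner tolerance below one.

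**Keywords:** Hermitian matrix, inexact RQI, simplified JD, global convergence, misconvergence, inner tolerance

**MSC(2000):** 65F15

## 1 Introduction

We study the computation of an eigenpair of a large Hermitian matrix $A\in\mathbb C^{n\times n}$ by the RQI. Given a unit vector $u_k$ with Rayleigh quotient $\theta_k$ and residual $r_k=(A-\theta_kI)u_k$, the method solves $(A-\theta_kI)w_{k+1}=u_k$ and normalizes the solution. With exact solves, $\|r_k\|$ never increases. By the theorem of Parlett and Kahan [1, Chapter 4], the iterates then either converge cubically or alternate in the limit between the bisectors of two eigenvectors. Regions of convergence to a given eigenpair are studied in [2, 3], and modified shifts that make the exact iteration always converge are given in [4].

For large $A$ the linear systems are solved only up to a residual norm $\xi<1$. Local convergence of this inexact RQI is analyzed in [5–8]. In particular, Notay [8] gives a sharp bound for the smallest eigenvalue in terms of a special measure of the inner error. Jia and Wang [9] pointed out that the method can misconverge to an unwanted eigenpair. They proved quadratic convergence under their uniform positiveness condition, with a constant proportional to the ratio $\beta$ of the spectral spread to the gap. Jia [10, 11] extended that theorem to interior eigenvalues and relaxed the tolerance for MINRES and Lanczos solves; tuned preconditioners are also treated in [12]. These convergence theorems are local. The global inequalities in [7, 11] allow $\|r_k\|$ to grow, and it is concluded in [11] that only local convergence is meaningful for the inexact RQI.

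We prove three results for the inexact RQI. They hold for any inner solver, cover interior and multiple eigenvalues, and do not use the uniform positiveness condition.

1. **Sharp thresholds for misconvergence** (Theorem 2.4). Let the eigenvalue $\lambda$ have gap $g$, and put $R=\frac g2\sqrt{1-\xi^2}$. If $|\theta_1-\lambda|\le g/2$ and $\|r_1\|<R$, then $\theta_k\to\lambda$ and $\|r_{k+1}\|\le\|r_k\|^2/R$. For the smallest eigenvalue, $\theta_1<\lambda+\frac{1-\xi}2g$ also suffices for quadratic convergence. These constants are optimal for every $A$.

2. **An inexact Parlett–Kahan theorem** (Theorem 2.6). Suppose the inner residual norm is also at most $\omega\|r_k\|\,|u_k^*w_{k+1}|$ for a fixed $\omega<1$. Then $\|r_k\|$ never increases, and from any start the iteration converges quadratically or approaches the exceptional alternation. The radius $R$ improves to $g/2$.

3. **Convergence from every start** (Theorems 2.8 and 2.9). Let $\xi<2/\sqrt5$, with no further test. Whenever a step reduces the residual too little, replace its result by a specified vector in $\operatorname{span}\{u_k,w_{k+1}\}$. Then $\|r_{k+1}\|\le q\|r_k\|$ at every step, where $q<1$ depends only on $\xi$, and convergence is eventually quadratic. No choice from this subspace can guarantee a smaller $q$, or any decrease when $\xi\ge2/\sqrt5$.

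The global statements give convergence to some eigenpair. A prescribed eigenvalue is guaranteed only under the stated hypotheses on the starting vector.

Section 2 contains these results. Section 3 applies the same tools to the inexact simplified JD method [13], for which the bound in [6, 9] guarantees local convergence only when the relative tolerance is below $1/\beta$.

We use the following notation. The matrix $A$ is Hermitian and not a multiple of $I$, and $\|\cdot\|$ is the 2-norm. For a unit vector $y$, put
$$\theta(y)=y^*Ay,\qquad r(y)=(A-\theta(y)I)y,\qquad \rho(y)=\|r(y)\|.$$
Recall that $\rho(y)\le\|(A-\sigma I)y\|$ for every $\sigma$, and that some eigenvalue lies within $\rho(y)$ of $\theta(y)$. For an eigenvalue $\lambda$, let $g$ be its distance from the other distinct eigenvalues, $\Pi$ the orthogonal projector onto its eigenspace, and $\phi(y)=\arccos\|\Pi y\|$. Let $\beta=(\lambda_{\max}-\lambda_{\min})/g$, and let $g_0$ be the least of all the gaps. The values at $u_k$ are written $\theta_k,r_k,\rho_k,\phi_k$. A run *converges to $\lambda$* if $\theta_k\to\lambda$ and $\phi_k\to0$, or if it stops at an eigenvector for $\lambda$. Other statements about limits refer to runs that do not stop.

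## 2 The inexact RQI

### 2.1 The method and its region of convergence

**Algorithm 1: The inexact RQI**

- Choose a unit vector $u_1$ and $0\le\xi<1$.
- For $k=1,2,\ldots$, as long as $r_k\neq0$, find $w_{k+1}$ with
$$\xi_k:=\|(A-\theta_kI)w_{k+1}-u_k\|\le\xi\tag{2.1}$$
and set $u_{k+1}=w_{k+1}/\|w_{k+1}\|$.

We assume throughout that the inner solver returns a vector meeting the conditions imposed. Such a vector exists whenever $\theta_k$ is not an eigenvalue, because the exact solution meets all the stopping conditions of this section. The result to be improved is the following.

**Theorem 2.1** [9]. *Let the smallest eigenvalue be simple, with unit eigenvector $x$ scaled so that $x^*u_k\ge0$. Suppose that (2.1) and the uniform positiveness condition $x^*(A-\theta_kI)w_{k+1}\ge c>0$ hold for all $k$. Then*
$$\tan\phi_{k+1}\le\frac{\xi\beta}{c}\sin^2\phi_k+O(\sin^3\phi_k).$$

When discussing one step we drop the subscripts and write
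$$B=A-\theta I,\qquad P=I-uu^*,\qquad v=w/\|w\|.$$
We also put
$$\eta=\arcsin\xi,\qquad T=\tan\eta=\frac{\xi}{\sqrt{1-\xi^2}}.$$
By (2.1), $Bw\ne0$ and the acute angle between $u$ and $Bw$ is at most $\eta$. Since $u^*Bv=r^*v$, this gives
$$\|Bv\|\le\frac{|r^*v|}{\cos\eta},\qquad \|PBv\|\le T|r^*v|.\tag{2.2}$$

We measure the error by
$$E(u)=u^*|A-\lambda I|u/g,$$
where $|A-\lambda I|$ is the positive semidefinite square root of $(A-\lambda I)^2$. For the smallest eigenvalue, $E(u)=(\theta(u)-\lambda)/g$.

**Lemma 2.2.** *Let $u,v$ be unit vectors and $0\le\alpha\le\pi/4$.*

(a) $\max\{\sin^2\phi(u),\,|\theta(u)-\lambda|/g\}\le E(u)\le\|(A-\lambda I)u\|^2/g^2$.

(b) *If $|\theta(u)-\lambda|\le g/2$ and $\rho(u)\le\frac g2\sin2\alpha$, then $E(u)\le\sin^2\alpha$.*

(c) *If $\phi(u)+\phi(v)\le\pi/2$, then $|r(u)^*v|\le\rho(u)\sin(\phi(u)+\phi(v))$.*

*Proof.* Shift and scale so that $\lambda=0$ and $g=1$. Every other eigenvalue $\mu$ satisfies $1\le|\mu|\le\mu^2$, so expanding $u$ in eigenvectors gives (a).

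For (b), let $s=\|Au\|^2=\rho^2+\theta^2\le1/2$. By (a), $|\theta|\le s$, so
$$s(1-s)\le s-\theta^2=\rho^2\le\sin^2\alpha\,(1-\sin^2\alpha).$$
The function $s(1-s)$ increases on $[0,1/2]$. Hence $E(u)\le s\le\sin^2\alpha$.

For (c), assume $\rho>0$ and write $\Pi u=x\cos\phi(u)$ with a unit eigenvector $x$ for $\lambda$. Then $\Pi r$ is a multiple of $x$. Bessel's inequality for the orthonormal pair $u,r/\rho$ gives $\|\Pi r\|=|x^*r|=\rho\sin\psi$ with $0\le\psi\le\phi(u)$. Splitting $r$ and $v$ by $\Pi$, we obtain
$$|r^*v|\le\rho\,(\sin\psi\cos\phi(v)+\cos\psi\sin\phi(v))\le\rho\sin(\phi(u)+\phi(v)).\qquad\square$$

**Lemma 2.3.** *Let $0<\alpha\le\pi/4$, $|\theta-\lambda|\le g\sin^2\alpha$ and $0\le\tau\le\cot\alpha$. Let $v$ be a unit vector such that $b=(A-\theta I)v$ satisfies $\|(I-\Pi)b\|\le\tau\|\Pi b\|$. Then*
$$\|(A-\lambda I)v\|\le g\sin\alpha',\qquad \alpha'=\arctan(\tau\tan^2\alpha).$$

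*Proof.* Again take $\lambda=0$ and $g=1$. Put $e=\sin^2\alpha$ and $s=\sin^2\alpha'$, so that $s\le e$. For $\mu\ge1$, the function $(\mu^2-s)/(\mu-e)^2$ is positive and has derivative $2(s-\mu e)/(\mu-e)^3\le0$.

Let $v_j,b_j$ be the components of $v,b$ in the eigenspace of an eigenvalue $\mu_j\neq0$. Since $\|b_j\|\ge(|\mu_j|-e)\|v_j\|$, we have
$$(\mu_j^2-s)\|v_j\|^2\le\frac{1-s}{(1-e)^2}\|b_j\|^2.$$
Moreover, $\sum_j\|b_j\|^2\le\tau^2\|\Pi b\|^2\le\tau^2e^2\|\Pi v\|^2$. Therefore
$$\|Av\|^2-s=\sum_j(\mu_j^2-s)\|v_j\|^2-s\|\Pi v\|^2\le\big((1-s)\tau^2\tan^4\alpha-s\big)\|\Pi v\|^2=0.\qquad\square$$

Define
$$\alpha_*=\frac\pi4-\frac\eta2,\qquad R=\frac g2\sqrt{1-\xi^2}.$$
Then $\sin^2\alpha_*=(1-\xi)/2$, $R=\frac g2\sin2\alpha_*$ and $\tan(\alpha_*+\eta)=\cot\alpha_*$.

**Theorem 2.4.** *Let $\lambda$ be any eigenvalue, and consider Algorithm 1.*

(i) *Suppose $E(u_1)<(1-\xi)/2$. Define $\alpha_k\in[0,\pi/2)$ by $\sin^2\alpha_1=E(u_1)$ and*
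$$\tan\alpha_{k+1}=\tan^2\alpha_k\,\tan(\alpha_k+\eta).\tag{2.3}$$
*Then $E(u_k)\le\sin^2\alpha_k$, the run converges to $\lambda$, and*
$$\tan\phi_k\le\tan\alpha_k\le\tan\alpha_*\left(\frac{\tan\alpha_1}{\tan\alpha_*}\right)^{2^{k-1}},\qquad \limsup_{k\to\infty}\frac{\rho_{k+1}}{\rho_k^2}\le\frac Tg.\tag{2.4}$$

(ii) *If $|\theta_1-\lambda|\le g/2$ and $\rho_1<R$, then* (i) *applies, and for all $k$*
$$\rho_{k+1}\le\rho_k^2/R.\tag{2.5}$$

(iii) *For every $A$, $\lambda$ and $\xi$, some runs have $\phi_k=\alpha_k$ for all $k$, and the constants $T/g$ and $1/R$ cannot be reduced. If either threshold $(1-\xi)/2$ or $R$ is attained, the iteration may stagnate. If $\xi>0$ and either threshold is exceeded by an arbitrarily small amount, it may converge to another eigenvalue.*

*Proof.* (i) Suppose $E(u)\le\sin^2\alpha$ with $0<\alpha<\alpha_*$. By Lemma 2.2(a) and the triangle inequality for acute angles, $Bv$ makes an angle at most $\alpha+\eta$ with the eigenspace. Lemma 2.3 applies with $\tau=\tan(\alpha+\eta)<\cot\alpha$. It yields
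$$\rho(v)\le g\sin\alpha',\qquad E(v)\le\sin^2\alpha',\qquad \tan\alpha'=\tan^2\alpha\tan(\alpha+\eta)<\tan\alpha.\tag{2.6}$$
By induction, $E(u_k)\le\sin^2\alpha_k$ and $\tan\alpha_{k+1}\le\tan^2\alpha_k\cot\alpha_*$. This proves convergence and the first part of (2.4).

For large $k$, Lemma 2.2(b) lets us apply (2.6) with the angle $\alpha$ defined by $\rho_k=\frac g2\sin2\alpha$. Thus
$$\rho_{k+1}\le g\tan^2\alpha\tan(\alpha+\eta)=(T/g)\rho_k^2+O(\rho_k^3).$$

(ii) Write $\rho_1=\frac g2\sin2\alpha$ with $\alpha<\alpha_*$. By Lemma 2.2(b) and (2.6), both $E(u_1)$ and $E(u_2)$ are at most $\sin^2\alpha$. Hence $\phi_1,\phi_2\le\alpha$ and $|\theta_2-\lambda|<g/2$. Now (2.2) and Lemma 2.2(c) give
$$\rho_2\le\|(A-\theta_1I)u_2\|\le\frac{\rho_1\sin2\alpha}{\cos\eta}=\frac{\rho_1^2}R<R.$$
The hypotheses therefore hold for $u_2$, and induction proves (2.5).

(iii) Let $x,x'$ be unit eigenvectors for $\lambda,\lambda'$, where $|\lambda'-\lambda|=g$, and take
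$$u=x\cos\alpha+x'\sin\alpha.\tag{2.7}$$
Then $E(u)=\sin^2\alpha$, $\theta=\lambda+(\lambda'-\lambda)\sin^2\alpha$ and $\rho=\frac g2\sin2\alpha$. For $0<\alpha<\pi/2-\eta$, define $w$ by
$$Bw=\cos\eta\,\big(x\cos(\alpha+\eta)+x'\sin(\alpha+\eta)\big).$$
We have $\|Bw-u\|=\xi$, and $w$ is parallel to $x-x'\tan^2\alpha\tan(\alpha+\eta)$. Up to the signs of $x$ and $x'$, the next iterate again has the form (2.7), and the angles obey (2.3) exactly.

For $\alpha_1<\alpha_*$, this run has $\rho_{k+1}/\rho_k^2\to T/g$. As $\alpha_1\uparrow\alpha_*$, we get $\rho_2/\rho_1^2\to1/R$. For $\alpha_1=\alpha_*$, the angles are constant.

Finally, let $\xi>0$ and $\alpha_1>\alpha_*$. The factor $\tan\alpha_k\tan(\alpha_k+\eta)$ exceeds one and increases, so eventually $\alpha_k\ge\pi/2-\eta$. At that step the choice $Bw=x'\sin\alpha_k$ satisfies (2.1), and the next iterate is parallel to $x'$. $\square$

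For the smallest eigenvalue, the hypothesis of (i) reads
$$\theta_1<\lambda+\frac{1-\xi}2\,g.\tag{2.8}$$
At $\xi=0$ this is the known midpoint condition for the exact RQI; see [8]. The stagnating run in (iii) satisfies the uniform positiveness condition with $c=\cos\eta\sin\alpha_*$, so that condition alone does not ensure convergence.

The factor $\beta$ also disappears from the residual bound under the hypotheses of Theorem 2.1. If $|\theta_k-\lambda|\le g/2$ and $\rho_k=\frac g2\sin2\alpha$ is small, Lemmas 2.2 and 2.3 with $\tau=(\xi+\sin\alpha)/c$ give
$$\rho_{k+1}\le\frac{\xi}{cg}\rho_k^2+O(\rho_k^3).$$
The corresponding constant in [10, Theorem 3] is $8\beta^2\xi/(cg)$.

### 2.2 A computable condition for global convergence

We now ask the inner solver to satisfy
$$\|(I-u_ku_k^*)(A-\theta_kI)w_{k+1}\|\le\omega\,\rho_k\,|u_k^*w_{k+1}|\tag{2.9}$$
with a fixed $0\le\omega<1$. The left side is at most $\xi_k$, so $\xi_k\le\omega\rho_k|u_k^*w_{k+1}|$ is sufficient. Condition (2.9) is the relative residual test of the JD method, written for $w_{k+1}$.

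Near a simple eigenpair, (2.9) with $\omega>0$ requires no extra inner accuracy. Indeed, in the setting of the proof of Theorem 2.4(ii), we have $\|PBv\|\le T\rho\sin2\alpha$ and $|u^*v|\ge\cos2\alpha$. So (2.1) implies (2.9) once $T\tan2\alpha\le\omega$.

The first part of the next lemma is a form of the relation between inner and outer residuals due to Notay [14] and Hochstenbach and Notay [15], who used it to design stopping criteria. We give a direct proof and then draw global consequences.

**Lemma 2.5.** *Let $u,v$ be unit vectors, $\rho=\rho(u)>0$, $a=\arccos|u^*v|$ and $0\le\omega\le1$. If $\|PBv\|\le\omega\rho\cos a$, then*
$$\rho(v)\le(\sin^2a+\omega\cos^2a)\,\rho.\tag{2.10}$$
*Moreover, $u$ is joined to a multiple of $v$ by a continuous path of unit vectors whose residual norms are at most $\rho$.*

*Proof.* If $a=0$, then $\omega=1$ and there is nothing to prove. Otherwise put $C=\cos a$ and $S=\sin a$. Adjust the phase of $v$ so that $v=Cu+Sz$ with a unit vector $z\perp u$. With $p=PBv$, we have $Bv=S(r^*z)u+p$.

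The residual of $v$ is the part of $Bv$ orthogonal to $v$. It has one component along $-Su+Cz$ and one orthogonal to both $u$ and $z$. Writing $\kappa=|z^*p|\le\omega\rho C$, we get
$$\begin{aligned}\rho(v)^2&=|Cz^*p-S^2r^*z|^2+\|p\|^2-\kappa^2\\&\le(C\kappa+S^2\rho)^2+\omega^2\rho^2C^2-\kappa^2\\&=S^4\rho^2+\omega^2\rho^2C^2+S^2(2\rho C\kappa-\kappa^2).\end{aligned}$$
The last expression increases with $\kappa$ on $[0,\rho C]$. At $\kappa=\omega\rho C$ it equals $\rho^2(S^2+\omega C^2)^2$, which proves (2.10).

For $0\le t\le a$, let
$$y_t=u\cos t+z\sin t=c_1u+c_2v,\qquad c_1=\frac{\sin(a-t)}S\ge0,\quad c_2=\frac{\sin t}S\ge0.$$
Then $\|PBy_t\|\le\rho(c_1+c_2C)=\rho\cos t$. Applying (2.10) to $y_t$ with $\omega=1$ gives $\rho(y_t)\le\rho$. $\square$

**Theorem 2.6.** *Let $u_1$ be any unit vector and $u_{k+1}=w_{k+1}/\|w_{k+1}\|$, where the nonzero vectors $w_{k+1}$ satisfy (2.9) with a fixed $\omega<1$.*

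(i) *The sequence $\rho_k$ is nonincreasing, and one of the following holds.*

- (a) *The run converges to an eigenvalue.*
- (b) *$\rho_k\to\rho_\infty>0$, $\theta_k\to\theta_\infty$ and $u_k^*u_{k+1}\to0$. Both numbers $\theta_\infty\pm\rho_\infty$ are eigenvalues, and the components of $u_k$ in their eigenspaces have norms tending to $1/\sqrt2$.*

(ii) *If $|\theta_m-\lambda|\le g/2$ and $\rho_m<g/2$ for some $m$ and some eigenvalue $\lambda$, then $|\theta_k-\lambda|<g/2$ for all $k\ge m$, and the run converges to $\lambda$.*

(iii) *If (2.1) holds as well, convergence in case* (a) *is quadratic, and (2.5) holds for all large $k$.*

*Proof.* By Lemma 2.5,
$$\rho_{k+1}\le\big(1-(1-\omega)|u_k^*u_{k+1}|^2\big)\rho_k,\tag{2.11}$$
so $\rho_k$ is nonincreasing.

We first prove the containment in (ii). The points $\lambda\pm g/2$ have distance $g/2$ from the spectrum. Hence neither is the Rayleigh quotient of a unit vector with residual norm below $g/2$. From step $m$ on, the residual norm stays below $g/2$ along the paths of Lemma 2.5. By continuity, $|\theta_k-\lambda|<g/2$ for all $k\ge m$. This settles runs that stop, so assume the run is infinite and let $\rho_\infty=\lim\rho_k$.

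Suppose $\rho_\infty=0$. Choose $m$ with $\rho_m<g_0/2$, and let $\lambda$ be the eigenvalue nearest to $\theta_m$. By the containment, $\lambda$ remains the nearest eigenvalue, so $|\theta_k-\lambda|\le\rho_k\to0$. Lemma 2.2 gives $\phi_k\to0$. This is case (a).

Suppose $\rho_\infty>0$. Then (2.11) forces $u_k^*u_{k+1}\to0$. With $B_k=A-\theta_kI$, write
$$B_ku_{k+1}=\gamma_ku_k+p_k,\qquad\gamma_k=r_k^*u_{k+1},\qquad p_k\perp u_k.$$
By (2.9), $p_k\to0$. It follows that
$$\theta_{k+1}-\theta_k=u_{k+1}^*B_ku_{k+1}\to0.$$
Since $\rho_{k+1}^2\le|\gamma_k|^2+\|p_k\|^2$ and $|\gamma_k|\le\rho_k$, we have $|\gamma_k|\to\rho_\infty$. Therefore
$$\|r_k-\bar\gamma_ku_{k+1}\|^2=\rho_k^2-|\gamma_k|^2\to0.$$
The matrices $B_k$ are bounded, so
$$B_k^2u_k=B_kr_k=\bar\gamma_kB_ku_{k+1}+o(1)=\rho_\infty^2u_k+o(1).$$
Every limit point $(\hat u,\hat\theta)$ of $(u_k,\theta_k)$ thus satisfies
$$(A-\hat\theta I)^2\hat u=\rho_\infty^2\hat u,\qquad\hat u^*(A-\hat\theta I)\hat u=0.$$
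So $\hat u$ is a sum of eigenvectors for $\hat\theta+\rho_\infty$ and $\hat\theta-\rho_\infty$, each of norm $1/\sqrt2$. In particular, the bounded sequence $\theta_k$ has finitely many limit points. Its increments tend to zero, so it converges. This is case (b).

Under the hypotheses of (ii), case (b) would give two distinct eigenvalues at distance less than $g$ from $\lambda$, which is impossible. Hence (a) holds, and the limit is $\lambda$ by the containment. Part (iii) follows from Theorem 2.4(ii), applied from a sufficiently late step. $\square$

Case (b) is the exception already present in the exact RQI. It occurs for the vector (2.7) with $\alpha=\pi/4$, so the radius $g/2$ in (ii) is optimal.

The restriction $\omega<1$ is also necessary, however small $\xi>0$ may be. In the stagnating run of Theorem 2.4(iii), $v$ is parallel to $x\cos\alpha_*-x'\sin\alpha_*$, and
$$|u^*v|=\cos2\alpha_*=\xi,\qquad\|PBv\|=\rho\cos2\alpha_*.$$
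This run satisfies (2.1), and (2.9) with $\omega=1$, but belongs to neither (a) nor (b).

### 2.3 Convergence from every starting vector

A safeguard removes case (b). For $\xi<2/\sqrt5$ it also makes (2.9) unnecessary.

**Algorithm 2: The safeguarded inexact RQI**

- Choose a unit vector $u_1$, a tolerance $\xi$ and parameters $q,\nu$.
- For $k=1,2,\ldots$, as long as $r_k\ne0$:
  1. Find $w_{k+1}$ satisfying (2.1), and set $v=w_{k+1}/\|w_{k+1}\|$.
  2. If $\rho(v)\le q\rho_k$, set $u_{k+1}=v$.
  3. Otherwise, minimize $\|(A-\sigma I)y\|$ over unit vectors $y\in\operatorname{span}\{u_k,v\}$ and the two shifts $\sigma=\theta_k\pm\nu\rho_k$. Let $u_{k+1}$ be a minimizing $y$.

Step 3 computes two refined vectors in the sense of Jia [16]. It requires two Hermitian eigenproblems of order two and no products with $A$ beyond $Au_k$ and $Av$. We use one of two parameter choices, both with $q^2=\nu^2+\delta$.

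*Choice I.* Condition (2.1) holds with $\xi<2/\sqrt5$, that is, $T<2$. Take
$$\delta=\max\{0,\,T^2/2-1\},\qquad\nu=\tfrac12\sqrt{(1-\delta)(1-\delta+T^2)}.$$
Then $q=q(\xi)$, where
$$q(\xi)=\begin{cases}\dfrac{\sqrt{1+T^2}}2=\dfrac1{2\sqrt{1-\xi^2}},&0\le\xi^2\le\dfrac23,\\[3mm]\dfrac{T\sqrt{8-T^2}}4=\dfrac{\xi\sqrt{8-9\xi^2}}{4(1-\xi^2)},&\dfrac23\le\xi^2\le\dfrac45.\end{cases}\tag{2.12}$$

*Choice II.* Condition (2.9) holds with $\omega<1$. Take
$$\delta=\omega^2,\qquad\nu=\frac{1-\omega^2}2,\qquad q=\frac{1+\omega^2}2.$$

In both choices, $0\le\delta<1$ and $1/2\le q<1$. At the excluded endpoint, $q(2/\sqrt5)=1$.

**Lemma 2.7.** *Let $u$ be any unit vector with $\rho>0$, and let $w\neq0$ satisfy the condition of Choice I or Choice II. With the corresponding parameters, there are a unit vector $y\in\operatorname{span}\{u,w\}$ and a shift $\sigma\in\{\theta-\nu\rho,\theta+\nu\rho\}$ such that*
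$$\|(A-\sigma I)y\|\le q\rho.$$

*Proof.* Replacing $A$ by $A/\rho$ and $w$ by $\rho w$, we may assume $\rho=1$. Either condition prevents $w$ from being parallel to $u$. So $w=c_1u+c_2z$, where $c_2\ne0$ and $z\perp u$ is a unit vector. Choose the phase of $z$ so that $\zeta=r^*z\in[0,1]$, and make the orthogonal decomposition
$$Bz=\zeta u+\mu r+f,\qquad f\perp u,\quad f\perp r.$$
Then
$$u^*Bw=c_2\zeta,\qquad PBw=c_1r+c_2(\mu r+f).\tag{2.13}$$

Let $V=[u,z]$ and $h=z^*Bz$. Since $q^2=\nu^2+\delta$, the Hermitian matrices $M_\pm=V^*(B\mp\nu I)^2V-q^2I$ are
$$M_\pm=\begin{pmatrix}1-\delta&\mu\mp2\nu\zeta\\ \bar\mu\mp2\nu\zeta&\zeta^2+|\mu|^2+\|f\|^2-\delta\mp2\nu h\end{pmatrix}.$$
The terms odd in $\nu$ cancel in the mean $D=\frac12(\det M_++\det M_-)$. Using $\zeta^2-\delta\le(1-\delta)\zeta^2$, we find
$$\begin{aligned}D&=(1-\delta)(\zeta^2-\delta)-4\nu^2\zeta^2+(1-\delta)\|f\|^2-\delta|\mu|^2\\&\le\big((1-\delta)^2-4\nu^2\big)\zeta^2+(1-\delta)\|f\|^2-\delta|\mu|^2.\end{aligned}\tag{2.14}$$

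In Choice I, (2.2) and (2.13) give $|c_2|\,\|f\|\le\|PBw\|\le T|c_2|\zeta$. Therefore
$$D\le\big((1-\delta)^2+(1-\delta)T^2-4\nu^2\big)\zeta^2=0.$$

In Choice II, put $d=\mu r+f$, so that $\|c_1r+c_2d\|\le\omega|c_1|$. If $d\neq0$, then $c_1\neq0$, and the sine of the angle between $r$ and $d$ is at most $\omega$. In all cases $\|f\|\le\omega\|d\|$, which is the inequality $(1-\delta)\|f\|^2\le\delta|\mu|^2$. Since $2\nu=1-\delta$, (2.14) again gives $D\le0$.

Thus one of $M_\pm$ has a nonpositive determinant, and hence a nonpositive eigenvalue. Multiplying a corresponding unit eigenvector by $V$ gives the required $y$. $\square$

**Theorem 2.8.** *Run Algorithm 2 from any unit vector. Assume either that $\xi<2/\sqrt5$ and Choice I is used, or that $\xi<1$, (2.9) also holds and Choice II is used. Then*
$$\rho_{k+1}\le q\rho_k\qquad\text{for all }k.\tag{2.15}$$
*Step 3 is executed only finitely often, and the run converges quadratically to an eigenvalue. With $R_0=\frac{g_0}2\sqrt{1-\xi^2}$ and $0<\varepsilon\le R_0/2$, the residual norm is at most $\varepsilon$ after at most*
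$$\left\lceil\frac{\log\max\{1,\,2\rho_1/R_0\}}{\log(1/q)}\right\rceil+\left\lceil\log_2\log_2\frac{R_0}\varepsilon\right\rceil\tag{2.16}$$
*outer steps.*

*Proof.* Inequality (2.15) follows from the test in Step 2, or from Lemma 2.7 when Step 3 is executed. So within the number of steps given by the first term of (2.16), we reach an index $m$ with $\rho_m\le R_0/2$.

Let $\lambda$ be the eigenvalue nearest to $\theta_m$. Then $|\theta_m-\lambda|<g/2$ and $R\ge R_0$. Theorem 2.4(ii), applied to one step, gives
$$\rho(v)\le\rho_m^2/R_0\le\rho_m/2\le q\rho_m,\qquad|\theta(v)-\lambda|<g/2.$$
So $v$ is accepted. By induction, all later steps are steps of Algorithm 1, and Theorem 2.4 gives quadratic convergence to $\lambda$. Finally, $\rho_{m+j}\le R_0\,2^{-2^j}$, which yields the second term of (2.16). $\square$

The next theorem shows that (2.12) is the exact worst-case factor for one step.

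**Theorem 2.9.** *For each $0\le\xi\le2/\sqrt5$ there are a real symmetric matrix of order four, a unit vector $u$ with $\rho(u)=1$, and a vector $w$ satisfying (2.1), such that*
$$\rho(y)\ge q(\xi)\qquad\text{for every unit vector }y\in\operatorname{span}\{u,w\}.$$
*For $\xi=2/\sqrt5$, every such $y$ not parallel to $u$ has $\rho(y)>\rho(u)$.*

*Proof.* Put $\zeta=(3-T^2)^{-1/2}$ if $T^2\le2$, and $\zeta=1$ otherwise. With $e_j$ the coordinate vectors, take
$$A=\begin{pmatrix}0&\zeta&\sqrt{1-\zeta^2}&0\\ \zeta&0&0&T\zeta\\ \sqrt{1-\zeta^2}&0&1&0\\0&T\zeta&0&-1\end{pmatrix},\qquad u=e_1,\qquad w=\frac{e_2}{\zeta(1+T^2)}.$$
Then $\theta=0$, $\rho=1$ and $\|Aw-u\|=T/\sqrt{1+T^2}=\xi$. The inner system is nonsingular, since $\det A=\zeta^2(1+T^2(1-\zeta^2))$.

Let $y=y_1e_1+y_2e_2$ be a unit vector and $s=|y_2|^2$. We have $Ae_1\perp Ae_2$ and $(y^*Ay)^2\le4\zeta^2s(1-s)$. Hence
$$\begin{aligned}\rho(y)^2&\ge1-s+\zeta^2(1+T^2)s-4\zeta^2s(1-s)\\&\ge1-\frac{\big(1+(3-T^2)\zeta^2\big)^2}{16\zeta^2}=q(\xi)^2,\end{aligned}$$
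where the second inequality comes from completing the square in $s$. For $T=2$, the first line equals $1+4s^2$. $\square$

At $T=2$, this $w$ is the second MINRES iterate from a zero initial guess, and it is admissible for every $\xi\ge2/\sqrt5$. So the threshold is attained by a standard solver.

### 2.4 Comparison with published experiments

For the matrix CAN1054, Jia and Wang [9] report the two smallest eigenvalues $-4.5142$ and $-4.2949$, and the initial Rayleigh quotient $\theta_1=-4.4210$. These values give $E(u_1)\approx0.425$. Thus (2.8) guarantees convergence to the smallest eigenvalue for all $\xi\le0.14$, whatever the directions of the inner residuals. This is consistent with the correct convergence they observed for $\xi=0.01$ and the misconvergence for $\xi=0.99$.

## 3 The inexact simplified JD method

### 3.1 The method and convergence analysis

**Algorithm 3: The inexact simplified JD method**

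- Choose a unit vector $u_1$ and $0\le\omega<1$.
- For $k=1,2,\ldots$, as long as $r_k\ne0$, find $t_k\perp u_k$ with
$$\|(I-u_ku_k^*)(A-\theta_kI)t_k+r_k\|\le\omega\rho_k.\tag{3.1}$$
Set $w_{k+1}=u_k+t_k$ and $u_{k+1}=w_{k+1}/\|w_{k+1}\|$.

For a simple smallest eigenvalue, [6, 9] prove
$$\tan\phi_{k+1}\le\omega\beta\sin\phi_k+O(\sin^2\phi_k),$$
and [9] refines the factor in terms of the error directions. The general theory of inexact Newton methods [17] points to $\omega$ as the local factor for the residual. The next theorem gives the global behavior, the optimal residual radius and a sharp bound valid throughout that radius.

**Theorem 3.1.** *Consider Algorithm 3 with any $\omega<1$.*

(i) *Parts* (i) *and* (ii) *of Theorem 2.6 hold for every starting vector.*

(ii) *If $|\theta_1-\lambda|\le g/2$ and $\rho_1<g/2$, then the run converges to $\lambda$ and*
$$\rho_{k+1}\le\rho_k\sqrt{\omega^2+4\rho_k^2/g^2}.\tag{3.2}$$
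*Write $\rho_k=\frac g2\sin2\alpha_k$ with $0\le\alpha_k<\pi/4$. If $\lambda$ is simple, then also*
$$\tan\phi_{k+1}\le\tan\alpha_{k+1}\le\frac{\omega+\tan^2\alpha_k}{1+\omega\tan^2\alpha_k}\,\tan\alpha_k.\tag{3.3}$$
*For every such $A$ and $\lambda$, some runs attain equality in (3.3) at all steps.*

(iii) *If Steps 2 and 3 of Algorithm 2 are applied to $v=w_{k+1}/\|w_{k+1}\|$ with Choice II, then every run converges to an eigenvalue, and $\rho_{k+1}\le\frac{1+\omega^2}2\rho_k$ for all $k$. Step 3 is executed only finitely often.*

*Proof.* (i) We have $u^*w=1$ and $PBw=r+PBt$. Hence (3.1) is exactly (2.9).

(ii) By (i), the hypotheses persist for all $k$. Lemma 2.2 gives $\phi_k\le\alpha_k$ and $\phi_{k+1}\le\alpha_{k+1}\le\alpha_k$. By Lemma 2.2(c),
$$\rho_{k+1}^2\le\|Bv\|^2=|r^*v|^2+\|PBv\|^2\le\rho_k^2(\sin^22\alpha_k+\omega^2),$$
which is (3.2).

If $\lambda$ is simple, the acute angle between $u_k$ and $u_{k+1}$ is at most $a:=\alpha_k+\alpha_{k+1}<\pi/2$. The factor in (2.10) increases with the angle, so
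$$\sin(2a-2\alpha_k)\le(\sin^2a+\omega\cos^2a)\sin2\alpha_k.$$
Expanding the left side gives
$$2\sin a\cos a\cos2\alpha_k\le(1+\omega)\cos^2a\sin2\alpha_k.$$
With $s=\tan\alpha_k$, this says $\tan a\le(1+\omega)s/(1-s^2)$. Therefore
$$\tan\alpha_{k+1}=\frac{\tan a-s}{1+s\tan a}\le\frac{s(\omega+s^2)}{1+\omega s^2}.$$

For equality, take $u$ as in (2.7) with $0<\alpha<\pi/4$, and put
$$z=x\sin\alpha-x'\cos\alpha,\qquad t=z\tan a,\qquad\tan a=\frac{1+\omega}2\tan2\alpha.$$
Here $r=-\frac12(\lambda'-\lambda)\sin2\alpha\,z$ and $PBz=(\lambda'-\lambda)\cos2\alpha\,z$. Hence $PBt+r=-\omega r$, and (3.1) holds. The vector $u+t$ is parallel to $x\cos(a-\alpha)-x'\sin(a-\alpha)$. This gives equality in (3.3), and the construction can be repeated.

(iii) Lemma 2.7 gives the stated reduction with $q=(1+\omega^2)/2$. Since $q>\omega$, eventually $\rho_k<g_0/2$ and $\omega^2+4\rho_k^2/g_0^2\le q^2$. From then on, (3.2) applies with the eigenvalue nearest to $\theta_k$ and shows that $v$ is accepted. Convergence follows from (ii). $\square$

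A factor of the same algebraic form as in (3.3) occurs in Notay's bound [8]. That bound concerns the Rayleigh quotient error for the smallest eigenvalue and uses his special measure of the inner error. In (3.3), $\omega$ is the ordinary relative residual tolerance, $\alpha_k$ is determined by $\|r_k\|$, and $\lambda$ may be interior.

### 3.2 Comparison with published experiments

In the JD experiment of [9] on CAN1054, the tolerance is $\omega=0.01$ and $\omega\beta=0.8828$. The residual norms in Table 2 of that paper have successive ratios of about $0.0120$, $0.0084$, $0.0080$, $0.0094$ and $0.0057$. These agree with the asymptotic bound $\omega$ given by (3.2). The same paper observes convergence for tolerances far above $1/\beta$. Theorem 3.1(ii) shows that every tolerance below one is admissible once $|\theta_k-\lambda|\le g/2$ and $\rho_k<g/2$.
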